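# Decentralization Can Improve Generalization: Sharp Bounds for Decentralized SGD on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analyses of decentralized stochastic gradient descent (D-SGD) suggest that sparse communication either harms generalization or leaves its worst case unchanged. We prove that it can help, by a polynomial factor and after optimal tuning. For Lipschitz convex losses, we determine the worst-case excess risk of the averaged output of multi-pass D-SGD on every graph, up to absolute constants in the risk and in the number of rounds. The graph enters through two quantities: the mean number of returns of its random walk, and the fraction of node pairs that can influence each other during training. As a consequence, the complete graph is, up to a constant, the worst connected regular graph. To reach accuracy $\varepsilon$ it needs $\Omega(\varepsilon^{-4})$ rounds, whereas a large three-dimensional torus with the same nodes and data needs $O(\varepsilon^{-2})$. For smooth losses we also determine the uniform stability of projected D-SGD, and the complete graph is again the least stable.

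## 1 Introduction

Stochastic gradient descent (SGD) is usually run for many passes over a fixed training set, so its convergence does not by itself guarantee a small test error. Algorithmic stability supplies such guarantees (Bousquet and Elisseeff 2002; Hardt, Recht, and Singer 2016).

In D-SGD, $m$ nodes hold $n$ samples each and exchange models along the edges of a graph (Nedić and Ozdaglar 2009; Lian et al. 2017). Sun, Li, and Wang (2021) asked what this does to generalization. They studied the projected algorithm, whose output is averaged over nodes and rounds. Their bounds worsen as the spectral gap closes, and they concluded that decentralization hurts.

Later work improved these bounds considerably. However, upper bounds alone cannot show that one graph is better than another. We answer the question for Lipschitz convex losses by proving upper and lower bounds that match.

### 1.1 Contributions

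Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of the mixing matrix, and let $\operatorname{dist}$ be the graph distance. For $s>0$ define
$$
\tau(s)=\frac1m\sum_{k=1}^m\frac1{1-\lambda_k+1/s},\qquad
\beta(s)=\frac{\#\{(i,j):\operatorname{dist}(i,j)\le s\}}{m^2}. \tag{1}
$$

1. *Excess generalization on every graph.* With step size $\alpha$, $T$ rounds and unit problem constants, the worst-case excess risk of multi-pass D-SGD is
$$
\min\Big\{1,\frac1{\alpha T}\Big\}+\alpha\Big(1+\frac{\tau(T)}n+\sqrt{T\beta(T)}\Big),
$$
up to absolute constants and a constant rescaling of $T$ (Theorem 3).

2. *A separation in favor of sparse graphs.* No connected regular graph is worse than the complete graph by more than a constant factor. A torus can need quadratically fewer rounds than every graph of small diameter, even though its local models overfit (Corollaries 1 and 2).

3. *A decomposition of D-SGD.* Without smoothness, the iterates split into a stable part and a centered error that cancels between distant nodes (Theorem 2).

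4. *Sharp stability with smoothness.* We determine the worst-case uniform stability of D-SGD projected onto a ball (Theorem 1).

## 2 Prior Art

**Generalization of decentralized methods.** Richards and Rebeschini (2020) and Le Bars et al. (2024) proved graph-independent bounds of order $\alpha T/(mn)$ on the generalization gap for smooth convex losses. Le Bars et al. also gave an optimization-dependent upper bound on the gap that can favor poorly connected graphs. It does not separate excess risks.

Zeng and Lei (2025) and Wang et al. (2026) treated nonsmooth losses. The latter bound has order $\alpha\sqrt{T/(1-\lambda)}+\alpha T/(mn)$, where $1-\lambda$ is the spectral gap. These bounds are never below the centralized term $\alpha\sqrt T$.

Spectral averages related to $\tau$ appear in the optimization analyses of Vogels, Hendrikx, and Jaggi (2022) and Takezawa, Koloskova, and Stich (2026). Zhu et al. (2026) observed that one final global average can greatly improve test accuracy. They showed that the merged model can match the convergence rate of parallel SGD.

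**Stability and overfitting of SGD.** Without smoothness, the stability of SGD contains the term $\alpha\sqrt T$ (Bassily et al. 2020). This term also occurs in the excess risk of full-batch gradient descent (Amir, Koren, and Livni 2021) and of multi-pass SGD (Vansover-Hager, Koren, and Livni 2025). Every full-batch first-order method needs $\Omega(\varepsilon^{-4})$ iterations in high dimension (Amir et al. 2021).

Our main lower bound borrows three devices from this literature: a penalty that vanishes on the training set (Shalev-Shwartz et al. 2010), storage of samples in the iterate (Schliserman, Sherman, and Koren 2024), and convex interpolation of a prescribed trajectory (Livni 2024). We use them to make D-SGD run a distributed protocol, which elects leaders by min-wise hashing (Broder 1997). Our upper bound uses a resampling argument in the spirit of bagging (Breiman 1996; Soloff, Barber, and Willett 2024) and the slowly varying weights of Davies (1987).

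## 3 Setup

### 3.1 Stability and Generalization

Let $f(x;\xi)$ be a loss on $\mathbb R^d$ with finite population risk $F(x)=\mathbb E_{\xi\sim\mathcal D}f(x;\xi)$. Fix $r>0$. The *excess generalization error*, or excess risk, of an algorithm $\mathcal A$ trained on $S$ is
$$
\epsilon_{\text{ex-gen}}=\mathbb EF(\mathcal A(S))-\min_{\|x\|\le r}F(x).
$$
Its *uniform stability* $\epsilon_{\rm stab}$ is the supremum of $\mathbb E_{\mathcal A}[f(\mathcal A(S);\xi)-f(\mathcal A(S');\xi)]$ over $\xi$ and over data sets $S,S'$ that differ in one sample.

### 3.2 Problem Formulation

**Notation.** Vectors carry the Euclidean norm and matrices the Frobenius norm. For a positive definite $A$, put $\|Y\|_A^2=\langle Y,AY\rangle$. Standard basis vectors are written $\mathbf e_k$. The constants $c,C>0$, and those hidden in $\lesssim,\gtrsim,\asymp$, are absolute.

The graph on $[m]=\{1,\dots,m\}$ is connected, and $\mathcal B(i,s)=\{j:\operatorname{dist}(i,j)\le s\}$.

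**Definition 1 (Mixing matrix).** A mixing matrix $W=[w_{ij}]$ is symmetric and stochastic, with $w_{ij}>0$ exactly when $\operatorname{dist}(i,j)\le1$.

Node $i$ stores $\xi_{i1},\dots,\xi_{in}$, and all $mn$ samples are i.i.d. from $\mathcal D$. In round $t$, it draws an independent uniform index $j_t(i)\in[n]$ and uses the sample $z_i^t=\xi_{i,j_t(i)}$. Starting from $x_i^0=0$, D-SGD performs
$$
x_i^{t+1}=\operatorname{Proj}_V\Big(\sum_jw_{ij}x_j^t-\alpha\nabla f(x_i^t;z_i^t)\Big). \tag{2}
$$
For $T\ge2$, the local models and the output are
$$
\bar x_i=\frac1T\sum_{t=0}^{T-1}x_i^t,\qquad \bar x=\frac1m\sum_{i=1}^m\bar x_i .
$$
This is the algorithm of Sun, Li, and Wang (2021), with a constant step size.

**Assumption 1.** Each $f(\cdot;\xi)$ is convex and differentiable, and $\|\nabla f\|\le B$.

**Assumption 2.** The set $V$ is closed and convex, and contains the ball of radius $r$ about $0$. We allow $V=\mathbb R^d$.

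**Assumption 3.** $W\succeq0$.

Assumption 3 holds for the uniform averaging matrix $P=\frac1m\mathbf 1\mathbf 1^\top$. It also holds for the lazy version $(I+W)/2$ of any mixing matrix.

Let $\epsilon_W^*(\alpha,T)$ be the supremum of $\epsilon_{\text{ex-gen}}$ for the output $\bar x$ over all problems $(d,V,\mathcal D,f)$ satisfying Assumptions 1 and 2. Throughout, we write
$$
\Delta=I-W,\qquad A=\Delta+I/T,\qquad \gamma_i=(A^{-1})_{ii}.
$$
Then $\tau(T)=\frac1m\sum_i\gamma_i$. Within a factor of two, $\gamma_i$ is the expected number of visits to $i$ before time $T$ by the random walk started there (Lemma 1).

## 4 Stability of D-SGD

### 4.1 Smooth Losses

We begin with smooth convex losses and projection onto a ball.

**Theorem 1.** *Let Assumptions 1 and 3 hold, and let $V$ be the ball of radius $r$ about $0$. Suppose $\alpha\le\min\{r/B,\,2\min_iw_{ii}/L\}$. Over losses with $L$-Lipschitz gradients, the output $\bar x$ satisfies*
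$$
\sup\epsilon_{\rm stab}\asymp\frac{BT}m\min\Big\{\frac{\alpha B}n,\ \frac r{\min_i\gamma_i}\Big\}.
$$

The first term is the known graph-independent bound. The second improves as the walk returns more often.

Every graph has $\gamma_i\gtrsim1+T/m$, and the complete graph attains this order, so it is the least stable. For instance, when $mnr/(\alpha B)\le T\ll m^2$, its stability is of order $Br$. That of the cycle is $O(Br\sqrt T/m)$.

### 4.2 Lipschitz Losses

Without smoothness, an iterate can drift a distance $\alpha B\sqrt T$ in a direction chosen by the training set. Distant nodes choose their directions independently, so averaging may cancel the drift. To prove this, we must also show that the part which survives averaging generalizes.

For the analysis only, *hide* each sample $\xi_{il}$ independently with probability $p_i$. Let $\mathcal F$ be generated by the hiding marks and the samples that are not hidden. Define $\mathcal F_{il}$ in the same way, but omit the mark and the sample with index $(i,l)$. Put
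$$
u_i^t=\mathbb E[x_i^t\mid\mathcal F],\qquad e_i^t=x_i^t-u_i^t,\qquad
\delta_{il}^t=\mathbb E[x_i^t\mid\mathcal F_{il},\xi_{il}]-\mathbb E[x_i^t\mid\mathcal F_{il}].
$$
Thus $\delta_{il}^t$ is the change in $u_i^t$ caused by revealing one sample of node $i$.

**Theorem 2.** *Let Assumptions 1–3 hold, and put $H=1+\tau(T)/n+\sqrt{T\beta(3T)}$. There are $p_i\in(0,1]$, depending only on the graph and $T$, such that*
$$
\frac1{mnT}\sum_{t<T}\sum_{i,l}\mathbb E\|\delta_{il}^t\|\le C\alpha BH,
\qquad
\max_{t<T}\mathbb E\Big\|\frac1m\sum_ie_i^t\Big\|\le C\alpha BH .
$$

The first inequality says that the $u_i^t$ are stable on average. The second controls the remaining error after averaging. Both bounds can be $O(\alpha B)$ on a sparse graph.

## 5 Excess Generalization for Convex Problems

### 5.1 The Worst Case on Every Graph

With $\tau$ and $\beta$ as in (1), define
$$
\Gamma(\alpha,s)=\min\Big\{Br,\frac{r^2}{\alpha s}\Big\}+\alpha B^2\Big(1+\frac{\tau(s)}n+\sqrt{s\beta(s)}\Big),
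\qquad T_0=10^4\,n\ln(2mn).
$$

**Theorem 3.** *For every graph, every mixing matrix $W\succeq0$, and all $n\ge1$, $\alpha>0$ and $T\ge T_0$,*
$$
c\,\Gamma(\alpha,T/16)\ \le\ \epsilon_W^*(\alpha,T)\ \le\ C\,\Gamma(\alpha,3T).
$$
*The upper bound holds for every $T\ge2$.*

The condition $T\ge T_0$ asks for logarithmically many passes over the local data. Rescaling $T$ by a constant changes every term except $\beta$ by at most a constant factor. The two sides therefore have the same order whenever $\beta(3T)\lesssim\beta(T/16)$. This includes cycles, two- and three-dimensional tori, and all graphs of diameter at most $T/16$.

The two graph terms compete. Poor connectivity raises $\tau$, because the influence of a sample keeps returning to its own node. Short distances raise $\beta$, because many nodes can overfit in the same direction.

### 5.2 Lower Bounds

The lower half of Theorem 3 consists of two results.

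**Proposition 1.** *If $W\succeq0$, then for every $T\ge2$,*
$$
\epsilon_W^*(\alpha,T)\gtrsim\min\Big\{Br,\frac{r^2}{\alpha T}\Big\}+\alpha B^2\Big(1+\frac{\tau(T)}n\Big).
$$

**Proposition 2.** *Let $W$ be any mixing matrix, $T\ge T_0$, and $0<\rho\le\alpha B\sqrt T/3$. There are a distribution and a $C^\infty$ loss satisfying Assumption 1 such that, for every closed convex $V$ containing the ball of radius $\rho$ about $0$,*
$$
\mathbb EF(\bar x)-F(0)\ge cB\rho\sqrt{\beta(T/16)}, \tag{3}
$$
$$
\frac1m\sum_i\mathbb EF(\bar x_i)-F(0)\ge cB\rho\,\frac{m\,\beta(T/16)}{\max_i|\mathcal B(i,T)|}. \tag{4}
$$

Taking $\rho=\min\{r,\alpha B\sqrt T/3\}$ shows that projection onto the ball of radius $r$ does not prevent this overfitting.

## 6 Comparison of Graphs

For regular graphs, we take $W$ to be the lazy simple random walk.

**Corollary 1.** *For every connected regular graph, every $\alpha>0$ and every $T\ge T_0$,*
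$$
\epsilon_W^*(\alpha,T)\le C\,\epsilon_P^*(\alpha,T).
$$

The reverse inequality fails by a polynomial factor. Minimizing over the step size gives
$$
\inf_\alpha\Gamma(\alpha,T)\asymp Br\Bigg(\frac1{\sqrt T}+\sqrt{\frac{\tau(T)}{nT}}+\Big(\frac{\beta(T)}T\Big)^{1/4}\Bigg). \tag{5}
$$
On a torus of dimension $D\le3$ with equal sides, the standard estimates are $(W^s)_{ii}\asymp(s+1)^{-D/2}+1/m$ and $|\mathcal B(i,s)|\asymp\min\{(s+1)^D,m\}$. For $T\ge T_0$ they give the following orders.

| Graph | $\tau(T)$ | $\beta(T)$ | $\inf_\alpha\epsilon_W^*/(Br)$ |
|---|---|---|---|
| Complete | $1+T/m$ | $1$ | $T^{-1/4}$, if $m\ge T$ |
| 3D torus | $1+T/m$ | $\min\{1,T^3/m\}$ | $T^{-1/2}$, if $m\ge T^4$ |
| 2D torus | $\ln T+T/m$ | $\min\{1,T^2/m\}$ | $T^{-1/2}\sqrt{1+(\ln T)/n}$, if $m\ge T^3$ |
| Cycle | $\sqrt T+T/m$ | $\min\{1,T/m\}$ | $T^{-1/2}+n^{-1/2}T^{-1/4}$, if $m\ge T^2$ |

For fixed $n$, the tori beat both the cycle and the complete graph. The tuned risk is therefore not monotone in the spectral gap. The separation persists when the stopping time is also tuned.

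**Corollary 2.** *Fix $n$, and let $\varepsilon$ be sufficiently small. Put $T=\lceil C\varepsilon^{-2}\rceil$ and $m=\lceil T^{4/3}\rceil^3$.*

1. *On the 3D torus with $m$ nodes, the step size $\alpha=r/(B\sqrt T)$ gives $\epsilon_W^*(\alpha,T)\le\varepsilon Br$.*
2. *With this graph and step size, there is a problem on which the local models have mean excess risk at least $cBr$.*
3. *On any graph with $m$ nodes and diameter at most $1/\varepsilon$, for any mixing matrix $W'\succeq0$ and any $\alpha'$, the bound $\epsilon_{W'}^*(\alpha',T')\le\varepsilon Br$ requires $T'\ge c\varepsilon^{-4}$.*

Part 3 covers complete graphs, stars and expanders. By Proposition 1, no graph improves the order $\varepsilon^{-2}$ in part 1. Computing the final average along a shortest-path tree of the torus takes $O(\varepsilon^{-8/3})$ communication rounds. A polynomial separation thus remains when this cost is counted.

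## 7 Conclusion

We determined the worst-case excess risk of multi-pass D-SGD for Lipschitz convex losses on every graph. A good graph mixes quickly at short range and keeps distant nodes independent. Such a graph can generalize polynomially better than the complete graph.

The gain requires a diameter at least of the order of $T$, and the separation uses more samples than the statistical minimum. The losses in Proposition 2 have exponentially large dimension and very large smoothness constants. We claim no excess-risk separation when $\alpha$ is below the inverse smoothness. Questions for future work include 1) the dependence on a finite smoothness constant, 2) strongly convex losses and varying step sizes, and 3) nodes with different distributions.

# Supplementary Materials

We write $X^t,U^t,E^t,G^t$ for the matrices with rows $x_i^t$, $u_i^t$, $e_i^t$ and $\nabla f(x_i^t;z_i^t)$. We abbreviate $\tau=\tau(T)$.

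## A Technical Lemmas

**Lemma 1.** *Let $W\succeq0$.*

*(a) The matrix $A^{-1}$ has nonnegative entries and column sums $T$. Also $\max\{1/2,T/m\}\le\gamma_i\le T$.*

*(b) The sequence $(W^s)_{ii}$ is nonincreasing, and $\gamma_i\le\sum_{s=0}^{T-1}(W^s)_{ii}\le2\gamma_i$.*

*(c) The vector $\gamma=(\gamma_i)$ satisfies $\|\gamma\|_A^2\le m\tau$.*

**Lemma 2.** *Let $W\succeq0$ and $\Psi=\operatorname{diag}(\psi_i)$. Suppose $\psi_i\ge1$ for all $i$, and $|\psi_i-\psi_j|\le\eta$ on every edge. Then, for all $Y$ and $G$,*
$$
\|\Psi W\Psi^{-1}Y-\alpha G\|^2\le(1+7\eta^2)\|Y\|^2-\tfrac12\langle Y,\Delta Y\rangle-2\alpha\langle Y,G\rangle+6\alpha^2\|G\|^2 .
$$

**Lemma 3.** *Order the nodes uniformly at random. Let $\ell(i)$ be the first node of $\mathcal B(i,R)$, and put $Q=m^{-2}\#\{(i,j):\ell(i)=\ell(j)\}$. Then $\mathbb EQ\ge\beta(R)/8$ and $\mathbb E\sqrt Q\ge\sqrt{\beta(R)}/8$.*

**Lemma 4 (Carne 1985; Varopoulos 1985).** *Every mixing matrix satisfies $(W^k)_{ij}\le2\exp(-\operatorname{dist}(i,j)^2/(2k))$ for $k\ge1$.*

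## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

(a) We have $A^{-1}=\sum_{s\ge0}(1+1/T)^{-s-1}W^s$ and $A\mathbf 1=\mathbf 1/T$. The eigenvalues of $A^{-1}$ lie in $[1/2,T]$. The constant eigenvector contributes $T/m$ to each diagonal entry.

(b) Let $\lambda\in[0,1)$ and $a=1-\lambda$. Since $(1-a)^T\le1/(1+Ta)$,
$$
\frac1{a+1/T}\le\sum_{s<T}\lambda^s\le\min\{T,1/a\}\le\frac2{a+1/T}.
$$
The outer bounds also hold at $\lambda=1$. Both claims follow from the spectral decomposition of $W$.

(c) Let $g^j=A^{-1}\mathbf e_j$. At a node where $g^j$ attains its positive maximum, $Ag^j$ is positive. That node must be $j$. By symmetry of $A^{-1}$, it follows that $\gamma_i=\max_jg_i^j$. Hence
$$
\gamma_i^2\le\sum_j(g_i^j)^2,\qquad(\gamma_i-\gamma_k)^2\le\sum_j(g_i^j-g_k^j)^2 .
$$
Since $\|y\|_A^2=\frac12\sum_{i,k}w_{ik}(y_i-y_k)^2+\|y\|^2/T$, we obtain $\|\gamma\|_A^2\le\sum_j\|g^j\|_A^2=\sum_j\gamma_j$. ∎

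### B.2 Proof of Lemma 2

Put $K=\Psi W\Psi^{-1}-W$. Then
$$
|K_{ij}|\le\eta w_{ij},\qquad
0\le K_{ij}+K_{ji}=w_{ij}\frac{(\psi_i-\psi_j)^2}{\psi_i\psi_j}\le\eta^2w_{ij}.
$$
Since $W$ is doubly stochastic, $\|KY\|\le\eta\|Y\|$ and $2\langle Y,KY\rangle\le\eta^2\|Y\|^2$. The left side of the lemma equals
$$
\|Y\|^2-2\langle Y,\Delta Y\rangle+2\langle Y,KY\rangle-2\alpha\langle Y,G\rangle+\|\Delta Y-KY+\alpha G\|^2 .
$$
By Cauchy–Schwarz, the last term is at most $\frac32\|\Delta Y\|^2+6\|KY\|^2+6\alpha^2\|G\|^2$. Finally, $\|\Delta Y\|^2\le\langle Y,\Delta Y\rangle$ because $0\preceq\Delta\preceq I$. ∎

### B.3 Proof of Lemma 3

Put $v_i=|\mathcal B(i,R)|$ and $\Sigma=\sum_iv_i=m^2\beta(R)$. Let $N_i=\#\{j:\ell(j)=\ell(i)\}$ and $Q'=\sum_i\min\{N_i,v_i\}$. Then $Q'\le m^2Q$ and $Q'\le\Sigma$.

Let $D_k=\{i\in\mathcal B(k,R):v_i\le v_k\}$. Every pair within distance $R$ is counted in at least one of its two orders, so $\sum_k|D_k|\ge\Sigma/2$.

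If $i\in D_k$ and $\ell(i)=k$, then $N_i\le v_k$, and therefore $\min\{N_i,v_i\}\ge N_iv_i/v_k$. For $i,j\in D_k$,
$$
\Pr(\ell(i)=\ell(j)=k)=\frac1{|\mathcal B(i,R)\cup\mathcal B(j,R)|}\ge\frac1{v_i+v_j}.
$$
Symmetrizing in $i,j$ and applying Cauchy–Schwarz gives
$$
\mathbb EQ'\ge\sum_k\sum_{i,j\in D_k}\frac{v_i}{v_k(v_i+v_j)}=\sum_k\frac{|D_k|^2}{2v_k}\ge\frac{(\Sigma/2)^2}{2\Sigma}=\frac\Sigma8 .
$$
This proves the first claim. The second follows from $m\sqrt Q\ge\sqrt{Q'}\ge Q'/\sqrt\Sigma$. ∎

## C Proof of Theorem 1

*Upper bound.* Let two data sets differ at node $k$, and run both with the same indices. Let $D_i^t$ be the expected distance between the two iterates at node $i$.

For convex $L$-smooth $f$ and $0\le a\le2/L$, the map $x\mapsto x-a\nabla f(x)$ is 1-Lipschitz (Hardt, Recht, and Singer 2016). As in Le Bars et al. (2024), we take $a=\alpha/w_{ii}$ and obtain, entrywise,
$$
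D^{t+1}\le WD^t+\frac{2\alpha B}n\mathbf e_k .
$$
Hence $\sum_iD_i^t\le2\alpha BT/n$ for $t<T$.

We also have $D_i^t\le2r(1+1/T)^t(A^{-1})_{ik}/\gamma_k$. For $i=k$, this holds because $V$ has diameter $2r$. For $i\ne k$, it follows by induction from $(WA^{-1})_{ik}=(1+1/T)(A^{-1})_{ik}$. Lemma 1(a) then gives $\sum_iD_i^t\le6rT/\gamma_k$. Multiplying the smaller of the two bounds by $B/m$ proves the claim.

*Lower bound.* Take $d=1$, $f(x;0)=0$ and $f(x;1)=B(r-x)$. If all samples are $0$, the output is $0$. Change one sample to $1$ at a node $k$ minimizing $\gamma_k$.

The iterates now lie in $[0,r]$ and satisfy $X^{t+1}=WX^t+b_t\mathbf e_k$. Here $b_t=\min\{\alpha B,\,r-(WX^t)_k\}$ if the changed sample is drawn, and $b_t=0$ otherwise. Since $\alpha B\le r$,
$$
\mathbb Eb_t\ge\frac{\alpha B}n\Big(1-\frac{\mathbb E(WX^t)_k}r\Big),\qquad(WX^t)_k=\sum_{s<t}(W^{t-s})_{kk}b_s .
$$
Let $T_1=\lfloor T/2\rfloor$ and $J=\sum_{t<T_1}\mathbb Eb_t$. Summing and using Lemma 1(b) gives $J\ge\frac{\alpha B}n(T_1-2\gamma_kJ/r)$, that is,
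$$
J\ge\frac{T_1}{n/(\alpha B)+2\gamma_k/r}.
$$
For $t\ge T_1$ we have $\sum_i\mathbb Ex_i^t\ge J$, so $\mathbb E\bar x\ge J/(2m)$. Testing at $\xi=1$ gives $\epsilon_{\rm stab}\ge BJ/(2m)$. ∎

## D Proof of Theorem 2

**Step 1: the hiding probabilities.** Put $h=1+\sqrt{T\beta(3T)}$, so that $H=h+\tau/n$. Let $\varphi$ equal $1$ on $[0,2T]$, equal $0$ on $[3T,\infty)$, and be linear in between. Define
$$
\psi_i=\Big(1+\frac T{hm}\sum_j\varphi(\operatorname{dist}(i,j))^2\Big)^{1/2},\qquad p_i=\psi_i^{-2}.
$$
The number $\psi_i$ is a Euclidean norm, and $\varphi$ is $(1/T)$-Lipschitz. By the triangle inequality, $|\psi_i-\psi_j|\le T^{-1/2}$ on every edge. Moreover,
$$
\frac1m\sum_i\psi_i^2\le1+\frac{T\beta(3T)}h\le h,\qquad
\frac{|\mathcal B(i,2T)|}m\le\frac{h\psi_i^2}T. \tag{6}
$$
Let $\Psi=\operatorname{diag}(\psi_i)$ and $Y^t=\Psi E^t$.

**Step 2: correlation with single samples.** Suppose $\|\phi_{il}\|\le1$ and each $\phi_{il}$ is measurable with respect to $(\mathcal F,\xi_{il})$. We claim that
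$$
\Big|\frac1n\sum_{i,l}\psi_i^2\,\mathbb E\langle e_i^t,\phi_{il}\rangle\Big|\le\sqrt{\frac{m\tau}n}\,\sqrt{\mathbb E\|Y^t\|_A^2}. \tag{7}
$$

Since $\mathbb E[e_i^t\mid\mathcal F]=0$, we may replace $\phi_{il}$ by $\tilde\phi_{il}=\phi_{il}-\mathbb E[\phi_{il}\mid\mathcal F]$. Given $\mathcal F$, these vectors are independent and centered. Each vanishes unless its sample is hidden, so $\mathbb E\|\tilde\phi_{il}\|^2\le p_i$.

Let $Z$ have rows $Z_i=\frac{\psi_i}n\sum_l\tilde\phi_{il}$. Distinct rows are uncorrelated, and $\mathbb E\|Z_i\|^2\le1/n$. Hence
$$
\mathbb E\|Z\|_{A^{-1}}^2=\sum_i\gamma_i\,\mathbb E\|Z_i\|^2\le m\tau/n .
$$
The left side of (7) is $|\mathbb E\langle Y^t,Z\rangle|$, and Cauchy–Schwarz proves the claim.

**Step 3: an energy estimate.** The point $(WU^t)_i$ is $\mathcal F$-measurable and lies in $V$. Conditional expectation minimizes the mean squared error, and projection is nonexpansive. Therefore
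$$
\mathbb E\|e_i^{t+1}\|^2\le\mathbb E\|x_i^{t+1}-(WU^t)_i\|^2\le\mathbb E\|(WE^t-\alpha G^t)_i\|^2 .
$$
Multiplying by $\psi_i^2$ and summing gives
$$
\mathbb E\|Y^{t+1}\|^2\le\mathbb E\|\Psi W\Psi^{-1}Y^t-\alpha\Psi G^t\|^2 .
$$

The index $j_t(i)$ is independent of the data, the marks and $X^t$. By monotonicity of the gradient,
$$
\mathbb E\langle Y^t,\Psi G^t\rangle=\frac1n\sum_{i,l}\psi_i^2\,\mathbb E\langle e_i^t,\nabla f(x_i^t;\xi_{il})\rangle\ge\frac1n\sum_{i,l}\psi_i^2\,\mathbb E\langle e_i^t,\nabla f(u_i^t;\xi_{il})\rangle .
$$
Apply (7) with $\phi_{il}=\nabla f(u_i^t;\xi_{il})/B$, followed by Young's inequality. This yields
$$
-2\alpha\,\mathbb E\langle Y^t,\Psi G^t\rangle\le\tfrac14\mathbb E\|Y^t\|_A^2+4\alpha^2B^2m\tau/n .
$$
Lemma 2 with $\eta=T^{-1/2}$, together with (6), now gives
$$
\mathbb E\|Y^{t+1}\|^2\le\Big(1+\frac8T\Big)\mathbb E\|Y^t\|^2-\frac14\mathbb E\|Y^t\|_A^2+6\alpha^2B^2mH .
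$$
We have $Y^0=0$. Dropping the negative term and iterating proves the first bound below. Summing the recursion over $t<T$ then proves the second:
$$
\max_{t\le T}\mathbb E\|Y^t\|^2\le C\alpha^2B^2mHT,\qquad
\frac1T\sum_{t<T}\mathbb E\|Y^t\|_A^2\le C\alpha^2B^2mH. \tag{8}
$$

**Step 4: stability.** Let $\chi_{il}$ indicate that $\xi_{il}$ is hidden. It is independent of $(x_i^t,\mathcal F_{il},\xi_{il})$, so
$$
\mathbb E[e_i^t\mid\mathcal F,\xi_{il}]=\chi_{il}\delta_{il}^t .
$$
Take $\phi_{il}=\delta_{il}^t/\|\delta_{il}^t\|$, with $0/0=0$. Then $\psi_i^2\,\mathbb E\langle e_i^t,\phi_{il}\rangle=\mathbb E\|\delta_{il}^t\|$. By (7), (8) and concavity of the square root,
$$
\frac1{mnT}\sum_{t,i,l}\mathbb E\|\delta_{il}^t\|\le C\alpha B\sqrt{H\tau/n}\le C\alpha BH .
$$

**Step 5: cancellation.** For $t<T$, the iterate $x_i^t$ depends only on the samples and indices of nodes in $\mathcal B(i,T)$. If $\operatorname{dist}(i,j)>2T$, then $e_i^t$ and $e_j^t$ are therefore independent and centered given $\mathcal F$. For the remaining pairs, use $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$. By (6) and (8),
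$$
\mathbb E\Big\|\frac1m\sum_ie_i^t\Big\|^2\le\frac1{m^2}\sum_i|\mathcal B(i,2T)|\,\mathbb E\|e_i^t\|^2\le\frac h{mT}\mathbb E\|Y^t\|^2\le C\alpha^2B^2H^2 .
$$
Taking square roots finishes the proof. ∎

## E Proof of Theorem 3

Fix a deterministic $x\in V$. Apply Lemma 2 with $\Psi=I$, $\eta=0$ and $Y=X^t-\mathbf 1x^\top$. Nonexpansiveness of the projection, telescoping and convexity give
$$
\frac1{mnT}\sum_{t,i,l}\mathbb Ef(x_i^t;\xi_{il})\le F(x)+\frac{\|x\|^2}{2\alpha T}+3\alpha B^2. \tag{9}
$$

Fix $t,i,l$. Put $u^-=\mathbb E[x_i^t\mid\mathcal F_{il}]$ and $u^+=u^-+\delta_{il}^t$. The point $u_i^t$ equals either $u^-$ or $u^+$, and $u^-$ is independent of $\xi_{il}$. Hence
$$
\begin{aligned}
\mathbb EF(u_i^t)&\le\mathbb Ef(u^-;\xi_{il})+B\,\mathbb E\|\delta_{il}^t\|\\
&\le\mathbb Ef(u^+;\xi_{il})+2B\,\mathbb E\|\delta_{il}^t\|\\
&\le\mathbb Ef(x_i^t;\xi_{il})+2B\,\mathbb E\|\delta_{il}^t\| .
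\end{aligned}
$$
The last step is Jensen's inequality conditional on $(\mathcal F_{il},\xi_{il})$. Convexity and Lipschitz continuity also give
$$
F(\bar x)\le\frac1{mT}\sum_{t,i}F(u_i^t)+\frac BT\sum_t\Big\|\frac1m\sum_ie_i^t\Big\| .
$$
Combining these inequalities with (9) and Theorem 2,
$$
\mathbb EF(\bar x)\le F(x)+\frac{\|x\|^2}{2\alpha T}+C\alpha B^2H .
$$
Take $x$ to be either a minimizer over the ball of radius $r$, or $0$, whose excess risk is at most $Br$. Since $\tau(\cdot)$ is nondecreasing, the upper bound follows.

For the lower bound, combine Proposition 1 with (3), taking $V=\mathbb R^d$ and $\rho=\alpha B\sqrt T/3$. ∎

## F Proof of Proposition 1

It suffices to obtain each term from a separate problem. We take $V=\mathbb R^d$ throughout.

**The first term.** Let $f(x)=-bx$ on $\mathbb R$, with $b=\min\{B,r/(\alpha T)\}$. Then $\bar x\le r/2$, so the excess risk is at least $br/2$.

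**The term $\alpha B^2$.** Let $f(x)=B|x-\alpha B/8|$, smoothed in a small neighborhood of the kink. All nodes alternate between $0$ and $\alpha B$. Thus $\bar x\ge\alpha B/3$, and $f(\bar x)-f(0)\ge\alpha B^2/12$.

**The term $\alpha B^2\kappa$, where $\kappa=\tau/n$.** By the previous example, we may assume that $\kappa$ exceeds a large absolute constant. Put $b=B/2$ and $\sigma(s)=\sqrt{s^2+\alpha^2b^2}$. Let $z$ be uniform on $[T]$. On $\mathbb R^T\times\mathbb R$, define
$$
f((w,y);z)=-b\,w_z+\tfrac b2\,\sigma(y-w_z).
$$
This loss satisfies Assumption 1. Write $x_i^t=(w_i^t,y_i^t)$, and let $a_i^t$ be coordinate $z_i^t$ of $w_i^t$. We show that $a_i^t$ is typically at least of order $\alpha b\gamma_i/n$, and that it pulls $y$ upward.

Each gradient step adds between $\alpha b/2$ and $3\alpha b/2$ to one coordinate of $w$. Hence $w_i^t\ge0$, $\|w_i^t\|_1\le3\alpha bT/2$, and
$$
a_i^t\ge\frac{\alpha b}2Z_i^t,\qquad Z_i^t=\sum_{s<t}(W^{t-1-s})_{ii}\,\mathbf 1\{j_s(i)=j_t(i)\}.
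$$
The indicators are i.i.d. Bernoulli variables with mean $1/n$. By Lemma 1(b), $\mathbb EZ_i^t\ge t\gamma_i/(Tn)$ and $\operatorname{Var}Z_i^t\le2\gamma_i/n$. Put $\omega_i=\alpha b\gamma_i/(32n)$. Then
$$
2\,\mathbb E(\omega_i-a_i^t)_+\le\alpha b\Big[\frac{\gamma_i}n\Big(\frac1{16}-\frac tT\Big)_++\sqrt{\frac{2\gamma_i}n}\Big].
$$
Averaging and using $\gamma_i\le T$ gives
$$
\frac2{mT}\sum_{t,i}\mathbb E(\omega_i-a_i^t)_+\le\alpha b\Big(\frac\kappa{512}+1+\sqrt{2\kappa}\Big). \tag{10}
$$

Let $q_i^t=\frac b2\sigma'(y_i^t-a_i^t)$ and $Y^t=y^t-\omega\in\mathbb R^m$. Then $Y^{t+1}=WY^t-\alpha(q^t+\Delta\omega/\alpha)$. Apply Lemma 2 with $\Psi=I$, and use $-2\langle Y,\Delta\omega\rangle\le\frac12\langle Y,\Delta Y\rangle+2\langle\omega,\Delta\omega\rangle$. We obtain
$$
\|Y^{t+1}\|^2\le\|Y^t\|^2-2\alpha\langle Y^t,q^t\rangle+3m\alpha^2b^2+14\langle\omega,\Delta\omega\rangle .
$$
Telescoping gives
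$$
\frac1T\sum_t\langle Y^t,q^t\rangle\le\frac7\alpha\|\omega\|_A^2+\frac32m\alpha b^2 .
$$
On the other hand, convexity and $|s|\le\sigma(s)\le|s|+\alpha b$ imply
$$
Y_i^tq_i^t\ge\tfrac b2\big[\sigma(y_i^t-a_i^t)-\sigma(\omega_i-a_i^t)\big]\ge\tfrac b2\big[\omega_i-y_i^t-\alpha b-2(\omega_i-a_i^t)_+\big].
$$
Lemma 1(c) gives $\|\omega\|_A^2\le\alpha^2b^2m\kappa/1024$. Together with (10), these inequalities show that the last coordinate $\bar y$ of $\bar x$ satisfies
$$
\mathbb E\bar y\ge\alpha b\Big(\frac\kappa{32}-\frac\kappa{512}-\frac{14\kappa}{1024}-\sqrt{2\kappa}-5\Big)=\alpha b\Big(\frac\kappa{64}-\sqrt{2\kappa}-5\Big).
$$
Finally, $F(w,y)\ge\frac b2y-\frac{3b}{2T}\|w\|_1$ and $F(0)=\alpha b^2/2$. Therefore
$$
\mathbb EF(\bar x)-F(0)\ge\frac{\alpha b^2}2\Big(\frac\kappa{64}-\sqrt{2\kappa}-11\Big)\gtrsim\alpha B^2\kappa .
$$
This proves the last term. ∎

## G Proof of Proposition 2

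We first describe a protocol in which nearby nodes agree on a set containing their samples. We then build a convex loss that makes D-SGD execute it. Put
$$
R=\lfloor T/16\rfloor,\qquad M=2(mn)^2,\qquad b=\frac\rho{\alpha\sqrt T}\le\frac B3,\qquad\theta=\frac\rho{10^5m}.
$$
Let $\mathcal D$ be uniform on $[M]$.

**Step 1: the protocol.** A *message* is a pair $(\pi,\Lambda)$ with priority $\pi\in[M]$ and set $\Lambda\subseteq[M]$. Fix a total order on messages that compares priorities first. For any array $(z_i^t)$ with entries in $[M]$, define the message $a_i^t$ of node $i$ as follows.

- At $t=0$, it is $(z_i^0,\{z_i^0\})$.
- For $1\le t<R$, add $z_i^t$ to the set in $a_i^{t-1}$.
- At $t=3R$, keep the priority, and take the union of the sets in $a_j^{R-1}$ over $j\in\mathcal B(i,2R)$.
- At $t=4R+1$, copy the first message among the $a_j^{3R}$ with $j\in\mathcal B(i,R)$.
- At all other times, repeat $a_i^{t-1}$.

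**Step 2: the intended trajectory.** Use one coordinate $(s,a)$ for each time $0\le s<T$ and each message $a$. The coordinates with a given $s$ form *layer* $s$. Choose $0<\mu<\min\{\min_iw_{ii},1/(2T)\}$ and put $\widetilde W=W-\mu I$. Define
$$
y_i^t=\alpha b\sum_{s<t}\sum_j(\widetilde W^{t-1-s})_{ij}\,\mathbf e_{(s,a_j^s)}. \tag{11}
$$
These vectors satisfy
$$
y_i^{t+1}=\sum_jw_{ij}y_j^t-\mu y_i^t+\alpha b\,\mathbf e_{(t,a_i^t)}. \tag{12}
$$
They are nonnegative, and each layer has $\ell_1$ norm at most $\alpha b$. Hence $\|y_i^t\|\le\rho$.

We have $(\widetilde W^k)_{ij}>0$ exactly when $\operatorname{dist}(i,j)\le k$. For $s<t$, the support of $y_i^t$ in layer $s$ is therefore $\{a_j^s:j\in\mathcal B(i,t-1-s)\}$, and all later layers vanish. So $y_i^t$ determines $t$, the node's own previous message, and every set of messages used in Step 1.

Let $\mathcal Y$ be the finite set of all $y_i^t$ with $t<T$, over all nodes and all arrays. We have shown that there is a map $\Phi$ on $\mathcal Y\times[M]$ with
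$$
\Phi(y_i^t,z_i^t)=(t,a_i^t).
$$
In particular, coordinate $\Phi(y,z)$ of $y$ is always zero.

**Step 3: the loss.** Define
$$
g(x;z)=\max\Big\{-B\theta,\ \max_{y\in\mathcal Y}\Big[-b\,x_{\Phi(y,z)}+\frac\mu{2\alpha}\big(2\langle y,x\rangle-\|y\|^2\big)\Big]\Big\}.
$$
This function is convex, and $g(0;z)=0$. Its Lipschitz constant is at most $b+\mu\rho/\alpha\le B/2$.

At $x=y_0\in\mathcal Y$, the piece indexed by $y$ has value
$$
-b\,(y_0)_{\Phi(y,z)}+\frac\mu{2\alpha}\big(\|y_0\|^2-\|y-y_0\|^2\big).
$$
Since $y_0\ge0$ and $(y_0)_{\Phi(y_0,z)}=0$, the piece $y=y_0$ is the unique maximizer. Thus $g(\cdot;z)$ is affine near $y_0$, with gradient
$$
-b\,\mathbf e_{\Phi(y_0,z)}+\frac\mu\alpha y_0. \tag{13}
$$

Let $\Pi$ be the projection onto the layers $s>4R$. Let $\Pi_z$ be the projection onto the coordinates $(s,(\pi,\Lambda))$ with $s>4R$ and $z\notin\Lambda$. Put
$$
f_0(x;z)=g(x;z)+\frac B2\big(\|\Pi_zx\|-\theta\big)_+ .
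$$
Let $f$ be the convolution of $f_0$ with a smooth symmetric probability density supported in a ball of radius at most $\theta$. Then $f$ is $C^\infty$, convex and $B$-Lipschitz, and $|f-f_0|\le B\theta$. Since $\mathcal Y\times[M]$ is finite, a small enough radius ensures that $\nabla f(y_0;z)$ equals (13) whenever $y_0\in\mathcal Y$ and $\|\Pi_zy_0\|<\theta$.

**Step 4: D-SGD follows the trajectory.** Let $\Omega$ be the event that every node draws all its $n$ indices before time $R$, and that the priorities $z_i^0$ are distinct. Since $T\ge T_0$,
$$
\Pr(\Omega^c)\le mn\,e^{-R/n}+\frac{m^2}{2M}\le\frac12 .
$$
The priorities are i.i.d. and independent of the indices. Given $\Omega$, they order the nodes uniformly at random. In the notation of Lemma 3, $a_j^s=a_{\ell(j)}^{3R}$ for $s>4R$. The set in this message consists of all samples stored in $\mathcal B(\ell(j),2R)$, and this ball contains $\mathcal B(j,R)$.

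Suppose $z$ is stored at node $i$. On $\Omega$, only nodes $j$ with $\operatorname{dist}(i,j)>R$ contribute to $\Pi_zy_i^t$ in (11). Their distance from $i$ exceeds $T/16$. Applying Lemma 4 in each layer gives
$$
\|\Pi_zy_i^t\|\le2m\rho\,e^{-T/512}<\theta .
$$
The last inequality uses $T\ge10^4\ln(2m)$ and $\ln(2\cdot10^5m^2)\le18\ln(2m)$.

The gradient at $y_i^t$ is therefore (13), and the update (2) agrees with (12). The projection is inactive because $\|y_i^t\|\le\rho$. By induction, $x_i^t=y_i^t$ on $\Omega$ for all $i$ and all $t<T$.

**Step 5: the risk.** The columns of $\widetilde W^k$ sum to $(1-\mu)^k\ge1/2$ for $k<T$. On $\Omega$, layer $s$ of $\bar x$ is therefore
$$
\frac{\alpha b\,c_s}m\sum_j\mathbf e_{(s,a_j^s)},\qquad c_s\ge\frac{T-1-s}{2T}.
$$
For $4R<s\le T/2-1$, its norm is at least $\alpha b\sqrt Q/4$, with $Q$ as in Lemma 3. There are at least $T/9$ such layers, so
$$
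\|\Pi\bar x\|\ge\rho\sqrt Q/12\qquad\text{on }\Omega. \tag{14}
$$

A fresh sample $z$ lies outside the training set with probability at least $1/2$. In that case it belongs to no set in any message sent. Hence $\Pi_zw=\Pi w$ on $\Omega$ for each $w\in\{\bar x,\bar x_1,\dots,\bar x_m\}$. The bounds $g\ge-B\theta$ and $|f-f_0|\le B\theta$ hold everywhere, so
$$
\mathbb EF(w)-F(0)\ge\frac B4\,\mathbb E\big[\mathbf 1_\Omega\|\Pi w\|\big]-4B\theta. \tag{15}
$$

By (14) and Lemma 3, the right side for $w=\bar x$ is at least $B\rho\sqrt{\beta(R)}/768-4B\theta$. Since $\beta(R)=\beta(T/16)\ge1/m$, this proves (3).

For (4), put $v=\max_i|\mathcal B(i,T)|$. On $\Omega$, a coordinate $(s,a_k^{3R})$ with $s>4R$ can be nonzero only at nodes in $\mathcal B(k,T)$. Cauchy–Schwarz in each coordinate gives
$$
\|\Pi\bar x\|^2\le\frac v{m^2}\sum_i\|\Pi\bar x_i\|^2\le\frac{v\rho}{m^2}\sum_i\|\Pi\bar x_i\| .
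$$
By (14), (15) and Lemma 3,
$$
\frac1m\sum_i\mathbb EF(\bar x_i)-F(0)\ge\frac{B\rho}{9216}\cdot\frac{m\beta(R)}v-4B\theta .
$$
Since $m\beta(R)/v\ge1/m$, this proves (4). ∎

## H Proofs of Corollaries 1 and 2

The lazy simple random walk on a connected regular graph satisfies $(W^s)_{ii}\le1/m+C/\sqrt s$ for $s\ge1$ (Lyons and Oveis Gharan 2018). By Lemma 1(b), $\tau(T)\lesssim T/m+\sqrt T$. Since $\beta\le1$, Theorem 3 gives
$$
\epsilon_W^*(\alpha,T)\lesssim\min\Big\{Br,\frac{r^2}{\alpha T}\Big\}+\alpha B^2\Big(\sqrt T+\frac T{mn}\Big).
$$
For $P$ we have $\tau(T)\ge T/m$ and $\beta(T/16)=1$. The lower bound in Theorem 3 is then at least a constant times the right side. This proves Corollary 1.

On the torus of Corollary 2, $\tau(3T)\lesssim1$ and $T\beta(3T)\lesssim T^4/m\le1$. Theorem 3 bounds the excess risk by a constant times $Br/\sqrt T$, which gives part 1.

For small $\varepsilon$ we have $T\ge T_0$, because $T_0=O(n\ln(n/\varepsilon))$. Balls of radii $T/16$ and $T$ in the torus have comparable sizes. Part 2 follows from (4) with $\rho=r/3$.

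For part 3, Proposition 1 gives $\epsilon_{W'}^*(\alpha',T')\gtrsim Br/\sqrt{T'}$, so $T'\gtrsim\varepsilon^{-2}$. For small $\varepsilon$, this implies $T'\ge T_0$ and $T'/16\ge1/\varepsilon$. Thus $\beta(T'/16)=1$. Theorem 3 and (5) now give $\varepsilon\gtrsim(T')^{-1/4}$, as claimed. ∎
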